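# Off-Policy Evaluation of Policies That Need Not Converge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study *off-policy evaluation* (OPE) when the evaluated policy is relearned from the log after every round, and the target is the average value of the learned policies. Kato, Abe, Ariu and Yasui (2020) proved that an augmented inverse probability weighting estimator of this target is asymptotically normal, provided that the policies and the reward models converge. We remove both conditions and allow adaptive logging. Our two-sided interval has an explicit finite-sample coverage bound for every learning rule, and its length is always $O(T^{-1/2})$. When the conditional variance converges almost surely, the interval agrees with the Wald interval to first order. In general, its length is governed by the largest local variance in the log, and we prove a matching lower bound for a change of policy. We also show that the guarantee cannot be strengthened to asymptotic normality: no one-sided bound has all of these properties, even for i.i.d. logs.

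## 1 Introduction

Logs of *contextual bandit* systems are often used both to learn a policy and to assess it. Scoring a policy on its own training data is biased. A simple remedy is to score the policy learned before round $t$ on the observation of round $t$, as in progressive validation (Blum et al., 1999). Kato et al. (2020) call this scheme *on-policy off-policy evaluation*. Their Theorem 2 gives a normal limit for the resulting estimator of the average policy value.

That theorem requires the learned policies to converge to a nonrandom limit and the reward model to be consistent. An analyst can rarely verify either condition. When two actions are tied, for instance, a greedy learner may keep switching between them. The variance of the estimator is then random and dependent on its error, and studentization need not restore normality (Bibaut and Kallus, 2024). The existing remedies, reviewed in Section 3, change the target, assume a constant target, or give intervals wider than the Wald interval even when the policy never changes.

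We ask whether one procedure can be valid for every learning rule, have root-$T$ length, and lose nothing when the learner converges. Our contributions are:

- (i) a two-sided interval with these three properties (Theorem 1);
- (ii) a proof that no one-sided bound, and hence no asymptotically normal studentized estimator, has them (Theorem 2);
- (iii) a lower bound that matches the length of our interval after a change of policy, including the constant (Theorem 3);
- (iv) a proof that two qualifications in our result, a random shift of the center and almost sure convergence, cannot simply be dropped (Theorem 4).

Sections 2 and 3 give the setting and earlier results. Section 4 constructs the interval, and Section 5 states the lower bounds. All proofs are in the appendices.

## 2 Problem Setting

### 2.1 Data-Generating Process

In round $t$ we observe a covariate $X_t$, an action $A_t\in\{1,\dots,K\}$, and a reward $Y_t=Y_t(A_t)$. The $\sigma$-field $\mathcal F_t$ contains the first $t$ observations and any random seeds drawn by the learner before round $t+1$. The vector $(X_t,Y_t(1),\dots,Y_t(K))$ has a fixed law and is independent of $\mathcal F_{t-1}$.

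Three $\mathcal F_{t-1}$-measurable functions are recorded in each round: a *behavior probability* $\pi^{\mathrm b}_t(a\mid x)$, an *evaluation probability* $\pi^{\mathrm e}_t(a\mid x)$, and a reward model $\hat f_{t-1}(a,x)$. Given $\mathcal F_{t-1}$, $X_t$ and the potential rewards, the action is drawn from $\pi^{\mathrm b}_t(\cdot\mid X_t)$. Following Kato et al. (2020), a *policy* is a rule that produces such probabilities from the history. The rule may be unknown to the analyst.

### 2.2 Average Value of Evaluation Policy

The value of a probability $\pi$ and the target of inference are
$$
R(\pi)=\int\sum_{a=1}^K\pi(a\mid x)f^*(a,x)\,dP_X(x),\qquad \bar R_T=\frac1T\sum_{t=1}^T R(\pi^{\mathrm e}_t),
$$
where $f^*(a,x)=\mathbb E[Y_t(a)\mid X_t=x]$. We use two assumptions with known constants.

**Assumption 1.** For all $t$, $\pi^{\mathrm e}_t\le C_1\pi^{\mathrm b}_t$ and $\pi^{\mathrm e}_t\le C_1\pi^{\mathrm b}_{t+1}$.

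**Assumption 2.** For all $t$ and $a$, $|Y_t(a)|\le C_2$ and $|\hat f_{t-1}|\le C_3$.

For a time-invariant behavior probability, the two inequalities in Assumption 1 coincide. We then have just the overlap and boundedness conditions of Kato et al. (2020).

**Notations:** Put $C=C_1(C_2+C_3)+C_3$ and $H=2C^2$. The standard normal distribution function, density and quantiles are $\Phi$, $\phi$ and $z_u$. The letter $G$ denotes a standard normal variable independent of everything else, and $\|\cdot\|_2$ is the $L^2$ norm.

## 3 Preliminaries of OPE

The augmented inverse probability weighting score of $\pi$ in round $t$ is
$$
\psi_t(\pi)=\frac{\pi(A_t\mid X_t)}{\pi^{\mathrm b}_t(A_t\mid X_t)}\big(Y_t-\hat f_{t-1}(A_t,X_t)\big)+\sum_{a=1}^K\pi(a\mid X_t)\hat f_{t-1}(a,X_t).
$$
If $\pi$ is $\mathcal F_{t-1}$-measurable and $\pi\le C_1\pi^{\mathrm b}_t$, then
$$
|\psi_t(\pi)|\le C,\qquad \mathbb E[\psi_t(\pi)\mid\mathcal F_{t-1}]=R(\pi). \tag{1}
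$$
The estimator of Kato et al. (2020) is $\widehat R_T=T^{-1}\sum_t\psi_t(\pi^{\mathrm e}_t)$. Its error is the average of the martingale differences $Z_t=\psi_t(\pi^{\mathrm e}_t)-R(\pi^{\mathrm e}_t)$. We write $v_t=\mathbb E[Z_t^2\mid\mathcal F_{t-1}]\le C^2$.

Their Theorem 2 assumes that $\pi^{\mathrm b}_t=\pi^{\mathrm b}$, and that $\pi^{\mathrm e}_t\to\pi^{\mathrm e}$ and $\hat f_{t-1}\to f^*$ pointwise in probability, with $\pi^{\mathrm e}$ nonrandom. It concludes that $\sqrt T(\widehat R_T-\bar R_T)\xrightarrow{\mathrm d}\mathcal N(0,\sigma^2_{\mathrm{AP}})$, where
$$
\sigma^2_{\mathrm{AP}}=\mathbb E\Big[\sum_a\frac{\pi^{\mathrm e}(a\mid X)^2\,\mathrm{Var}(Y(a)\mid X)}{\pi^{\mathrm b}(a\mid X)}+\Big(\sum_a\pi^{\mathrm e}(a\mid X)f^*(a,X)-R(\pi^{\mathrm e})\Big)^2\Big]
$$
is the efficiency bound for $R(\pi^{\mathrm e})$. Three lines of work address the failure of such convergence.

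**Variance stabilization.** Luedtke and van der Laan (2016), Hadad et al. (2021) and Bibaut et al. (2021) reweight the scores to obtain a normal limit. When $R(\pi^{\mathrm e}_t)$ varies, the weights replace $\bar R_T$ by a weighted average. Online scoring also yields inference on optimal values when the learner has small regret (Whitehouse et al., 2026), and on the last policy when the learner is stable (Jia et al., 2024).

**Confidence sequences.** Waudby-Smith et al. (2024) cover $\bar R_T$ itself, with no convergence condition and even with unbounded importance weights. This is the closest result for our target. Their intervals are uniform in time, so they exceed the Wald length by a diverging factor. Chernoff-type bounds tuned to one horizon still have $\sqrt{2\log(2/\alpha)}$ in place of $z_{1-\alpha/2}$, which is $2.72$ instead of $1.96$ at $\alpha=0.05$. Mathis and Waudby-Smith (2026) obtain sharp asymptotic bands for running means under a convergence condition on the variances.

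**Gaussian-efficient martingale intervals.** Martinez-Taboada and Ramdas (2026) and Ramdas and Martinez-Taboada (2026) construct intervals that are valid under martingale dependence and have the Wald length for i.i.d. data. They assume a constant conditional mean. The second paper explicitly makes no claim for averages of varying conditional means. Saco (2026) states a studentized normal limit for a fixed treatment effect without variance stabilization. Our Theorem 2 rules out a uniform statement of that kind for $\bar R_T$.

## 4 Confidence Interval without Convergence

### 4.1 Construction

Choose an integer $B$ with $9\le B\le\sqrt T$, and put $\delta=3/\sqrt B$. Split the rounds into consecutive blocks $I_1,\dots,I_B$ of sizes $n_j\in\{\lfloor T/B\rfloor,\lceil T/B\rceil\}$. Let $\bar v_j=n_j^{-1}\sum_{t\in I_j}v_t$.

**Local variances.** A sample variance would confuse noise with changes in $R(\pi^{\mathrm e}_t)$. We instead score each evaluation probability a second time, on the next observation:
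$$
D_t=\psi_t(\pi^{\mathrm e}_t)\big(\psi_t(\pi^{\mathrm e}_t)-\psi_{t+1}(\pi^{\mathrm e}_t)\big).
$$
By (1), $|D_t|\le H$ and $\mathbb E[D_t\mid\mathcal F_{t-1}]=v_t$. In the last round of each block we set $D_t=0$ instead. Thus $\hat v_j=n_j^{-1}\sum_{t\in I_j}D_t$ is known when block $j$ ends.

**Scale.** With $m_0=0$, define
$$
m_j=\max(m_{j-1},\hat v_j),\qquad s_j^2=H\delta+m_{j-1},\qquad \hat\sigma=s_B,\qquad \hat\rho=1-\sum_{j=1}^B\frac{n_j}{T}\,\frac{\hat v_j}{s_j^2}.
$$
Appendix B shows that $\hat\rho$ is always positive.

**Interval.** We report
$$
\mathcal C_T=\Big[\widetilde R_T-\frac{z_{1-\alpha/2}\,\hat\sigma}{\sqrt T},\ \widetilde R_T+\frac{z_{1-\alpha/2}\,\hat\sigma}{\sqrt T}\Big],\qquad \widetilde R_T=\widehat R_T+\hat\sigma\sqrt{\hat\rho/T}\;G .
$$
A rise in the variance increases $\hat\sigma$, and a fall is offset by the added noise.

### 4.2 Coverage and Length

**Theorem 1.** Under Assumptions 1 and 2, the following statements hold.

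**(a)** For all policies and reward models, $\mathbb E[\widetilde R_T-\bar R_T]=0$, and for every $z\ge0$,
$$
\mathbb P\Big(\sqrt T\,|\widetilde R_T-\bar R_T|>z\hat\sigma\Big)\le 2\Phi(-z)+\frac{3B}{\sqrt T}.
$$

**(b)** We always have $\hat\sigma\le2C$, and
$$
\Big\|\hat\sigma^2-\frac{6C^2}{\sqrt B}-\max_{j<B}\bar v_j\Big\|_2\le\frac{7C^2B}{\sqrt T}.
$$

**(c)** Consider one infinite experiment, with $B\to\infty$ and $B/\sqrt T\to0$. Suppose that, for a possibly random $\sigma>0$,
$$
\max_{j\le B}|\bar v_j-\sigma^2|\xrightarrow{\mathrm p}0. \tag{2}
$$
This holds whenever $v_t\to\sigma^2$ almost surely, at any rate. Then
$$
\hat\sigma\xrightarrow{\mathrm p}\sigma,\qquad \sqrt T(\widetilde R_T-\widehat R_T)\xrightarrow{\mathrm p}0,\qquad \frac{\sqrt T(\widetilde R_T-\bar R_T)}{\hat\sigma}\xrightarrow{\mathrm d}\mathcal N(0,1).
$$

**Corollary 1.** Suppose that the hypotheses of Kato et al. (2020), recalled in Section 3, hold with $\sigma_{\mathrm{AP}}>0$. Then (2) holds with $\sigma=\sigma_{\mathrm{AP}}$ if $B\to\infty$ slowly enough. If the pointwise convergence is almost sure, (2) holds for every sequence $B$ allowed in (c). In both cases, the endpoints of $\mathcal C_T$ are $\widehat R_T\pm z_{1-\alpha/2}\,\sigma_{\mathrm{AP}}/\sqrt T+o_p(T^{-1/2})$.

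Appendix B proves both results. The main step, Lemma 1, divides the martingale by a predictable nondecreasing scale. Each increase of the scale pulls the normalized martingale toward zero. This can only raise the probability that a Gaussian continuation ends in a symmetric interval.

**Remark 1 (Finite-sample coverage).** If $3B/\sqrt T<\alpha$, using $\alpha-3B/\sqrt T$ in place of $\alpha$ gives coverage at least $1-\alpha$ at that sample size. The limits in (c) are unaffected. Without this adjustment, $B\asymp\log T$ gives undercoverage $O(T^{-1/2}\log T)$. The choice $B\asymp T^{1/3}$ balances the two terms in (b).

## 5 Limits of Inference without Convergence

### 5.1 Procedures and Models

A *procedure* is a sequence of endpoints $L_T,U_T\in[-\infty,\infty]$. They are computed from an independent seed and the *record*, which consists of the observations and the realized functions $(\pi^{\mathrm e}_t,\pi^{\mathrm b}_t,\hat f_{t-1})_{t\le T}$. The procedure is *valid* in a model if
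$$
\liminf_{T\to\infty}\ \inf\ \mathbb P(L_T\le\bar R_T\le U_T)\ge1-\alpha,
$$
where the infimum is over the reward distributions and policies of the model. Its length $\ell_T$ is the Lebesgue measure of $[L_T,U_T]\cap\mathbb R$.

We use two small models. A lower bound in either also applies to every larger model. In both, $\hat f_{t-1}=0$ and $\sigma_1,\sigma_2>0$ are fixed.

**Model I (i.i.d. log).** Fix $p\in(0,1)$. The covariate is uniform on $[0,1)$, $K=3$, and $\pi^{\mathrm b}_t\equiv1/3$. The rewards satisfy $Y(1)\in\{\pm\sigma_1/\sqrt3\}$, $Y(2)\in\{\pm\sigma_2/\sqrt{3p}\}$ and $Y(3)=0$. The evaluation policy is arbitrary.

**Model II (adaptive log).** There is no covariate, $K=2$, and $Y(a)\in\{\pm\sigma_a\}$. Both policies are arbitrary, subject to Assumption 1 with $C_1=2$.

Let $P_0$ be the distribution under which all signs are fair and independent of the covariate. Two policies will be compared.

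**Constant policy.** It evaluates action 1 in every round. In Model II it also plays action 1. Under $P_0$ we have $\hat f_{t-1}=f^*$ and $v_t=\sigma_1^2$.

**Switching policy $(\tau,\lambda)$.** Fix $\tau\in(0,1)$ and $\lambda\in(0,1]$, and put $n=\lfloor\tau T\rfloor$ and $\beta=\lambda(1-\tau)$. This policy differs from the constant one only in rounds $\tau T<t\le(\tau+\beta)T$.

- In Model I, divide $[0,1)$ into $T^3$ equal cells and mark each cell independently with probability $p$. In the switched rounds, evaluate action 2 on the marked cells that contain none of $X_1,\dots,X_n$, and action 3 elsewhere.
- In Model II, we always take $\lambda=1$. Evaluate action 2 after round $n$. Play uniformly in round $n+1$, and play action 2 afterwards.

Under $P_0$, the switched rounds have $v_t=\sigma_2^2+o_p(1)$, apart from round $n+1$ in Model II.

A two-sided procedure *extends the Wald interval* if its endpoints are $\widehat R_T\pm z_{1-\alpha/2}\,\sigma_1/\sqrt T+o_p(T^{-1/2})$ under $P_0$ and the constant policy. A lower bound, for which $U_T=\infty$, *extends the Wald bound* if $L_T=\widehat R_T-z_{1-\alpha}\,\sigma_1/\sqrt T+o_p(T^{-1/2})$ in the same situation. These requirements concern only one distribution and one policy. With $B$ as in Theorem 1(c), $\mathcal C_T$ is valid and extends the Wald interval in both models.

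### 5.2 Impossibility of Asymptotic Normality

**Theorem 2.** Suppose that either

- (i) the model is Model I, with $p=1/2$, $\sigma_2=2\sigma_1$ and $\tau=2/3$; or
- (ii) the model is Model II, with any $\sigma_2>\sigma_1$ and any $\tau\in(0,1)$.

If a valid lower bound extends the Wald bound, then $\sqrt T(\bar R_T-L_T)\xrightarrow{\mathrm p}\infty$ under $P_0$ and the switching policy $(\tau,1)$.

Consequently, in either model, no estimator $\check R_T$ and scale $\check\sigma_T>0$ have both of the following properties:

- along every sequence of distributions and policies, $\check\sigma_T=O_p(1)$ and $\sqrt T(\check R_T-\bar R_T)/\check\sigma_T\xrightarrow{\mathrm d}\mathcal N(0,1)$;
- under $P_0$ and the constant policy, $\sqrt T(\check R_T-\widehat R_T)\xrightarrow{\mathrm p}0$ and $\check\sigma_T\xrightarrow{\mathrm p}\sigma_1$.

Thus the two-sided inequality in Theorem 1(a) cannot be replaced by a normal limit.

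### 5.3 Optimal Length

**Theorem 3.** Suppose that a valid procedure extends the Wald interval, and put $z=z_{1-\alpha/2}$.

**(a)** In Model II, fix any $\sigma_1,\sigma_2$ and $\tau$. Let $\mathbb E_h$ refer to the switching policy with reward means $(h_1,h_2)/\sqrt T$. Then
$$
\sup_{h\in\mathbb R^2}\ \limsup_{T\to\infty}\ \sqrt T\,\mathbb E_h[\ell_T]\ \ge\ 2z\max(\sigma_1,\sigma_2).
$$

**(b)** In Model I, fix $\lambda$ and $0<w<z\max(\sigma_1,\lambda\sqrt{1-p}\,\sigma_2)$. Under $P_0$ and the switching policy $(\tau,\lambda)$,
$$
\liminf_{T\to\infty}\mathbb P\big(\sqrt T\,\ell_T>2w\big)\ge1-\varepsilon(\tau),
$$
where $\varepsilon(\tau)$ does not depend on the procedure and tends to $0$ as $\tau\to1$.

By Theorem 1(b), $\sqrt T$ times the length of $\mathcal C_T$ converges in mean to $2z\max(\sigma_1,\sigma_2)$ in each of these experiments. So $\mathcal C_T$ attains the bound in (a) exactly, at every switching time. For i.i.d. logs, the bound in (b) approaches the same length when $\lambda=1$, $p\to0$ and $\tau\to1$. In particular, the largest variance cannot be replaced by the average variance.

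### 5.4 Randomization and Mode of Convergence

**Theorem 4.**

**(a)** In Model II with $\sigma_2<\sigma_1$, suppose that a valid procedure extends the Wald interval. Under $P_0$ and a switching policy, there is no constant $b$ such that $[L_T,U_T]\subset[\widehat R_T-b/\sqrt T,\widehat R_T+b/\sqrt T]$ with probability tending to one.

**(b)** In Model I with $p=1/2$ and $\sigma_2=6\sigma_1$, no valid procedure has endpoints $\widehat R_T\pm z_{1-\alpha/2}\,\sigma_1/\sqrt T+o_p(T^{-1/2})$ under $P_0$ for every policy that converges pointwise in probability to the constant one.

Part (a) excludes every interval centered at $\widehat R_T$ with a bounded variance estimate. Part (b) explains why Corollary 1 lets $B$ depend on the rate when the convergence is only in probability. Theorems 2–4 are proved in Appendices C and D.

## 6 Conclusion

The Wald interval for the average policy value extends to arbitrary learning rules, with root-$T$ length and no first-order loss under almost sure convergence. Such an extension exists only for two-sided inference, and it must pay for the larger variance after a change of policy.

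Some limitations remain. We proved optimality for a single change, not for every variance profile. A short burst of high variance can make $\mathcal C_T$ longer than an exponential interval; by Theorem 3, this is a cost of matching the Wald interval. The margin $6C^2/\sqrt B$ is not optimized and can be large at moderate sample sizes. We report no experiments.

## Appendix A. Preliminaries

### A.1 Mathematical Tools

**Proposition 1 (Hall and Heyde, 1980, Corollary 3.2).** Let $(Z_t)_{t\ge1}$ be uniformly bounded martingale differences with conditional variances $v_t$. Suppose that $T^{-1}\sum_{t\le T}v_t$ converges in probability to an almost surely positive random variable. Then $\sum_{t\le T}Z_t/(\sum_{t\le T}v_t)^{1/2}\xrightarrow{\mathrm d}\mathcal N(0,1)$.

**Proposition 2 (Le Cam; van der Vaart, 1998, Lemma 6.4 and Theorem 6.6).** Suppose that $(\zeta_T,dP'_T/dP_T)\xrightarrow{\mathrm d}(\zeta,\Lambda)$ under $P_T$, with $\mathbb E\Lambda=1$. Then $P'_T$ is contiguous to $P_T$. Under $P'_T$, the law of $\zeta_T$ converges to $\mathbb E[\Lambda\mathbf 1\{\zeta\in\cdot\}]$.

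**Proposition 3 (Neyman–Pearson).** Suppose that $d\ge0$ and $\log(dQ'/dQ)\sim\mathcal N(-d^2/2,d^2)$ under $Q$. Then $Q(F)\ge\Phi(\Phi^{-1}(Q'(F))-d)$ for every event $F$.

### A.2 A Gaussian Comparison for Martingales

Fix $z\ge0$, and for $r>0$ define
$$
g(x,r)=\mathbb P(|x+\sqrt r\,G|>z)=\Phi\Big(\frac{x-z}{\sqrt r}\Big)+\Phi\Big(\frac{-x-z}{\sqrt r}\Big).
$$
This function is even in $x$. Differentiation shows that it is nondecreasing in $|x|$ and that
$$
|\partial_x^3g|\le2\sup|\phi''|\,r^{-3/2}\le0.8\,r^{-3/2},\qquad |\partial_rg|=\tfrac12|\partial_x^2g|\le\frac{\sup|\phi'|}{r}\le\frac1{4r}. \tag{3}
$$

The next lemma combines three classical ideas. Gaussian replacement and completion of the variance by independent noise come from martingale Berry–Esseen theory (Bolthausen, 1982; see also Ramdas and Martinez-Taboada, 2026). Division by an increasing scale goes back to Hájek and Rényi (1955). The monotonicity of $g$ is the scalar case of the inequality of Anderson (1955).

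**Lemma 1.** Let $Z_t$ be martingale differences with conditional variances $v_t$. Let $0<c_1\le\dots\le c_T$ be predictable, with $|Z_t|\le\gamma c_t$ for a constant $\gamma$. Put
$$
N_t=\frac1{c_t}\sum_{i\le t}Z_i,\qquad \rho_t=1-\sum_{i\le t}\frac{v_i}{c_i^2}.
$$
Then, for every $\epsilon\in(0,1]$,
$$
\mathbb E\big[g(N_T,\rho_T);\ \rho_T\ge\epsilon\big]\le2\Phi(-z)+\frac{2\gamma}{\sqrt\epsilon}.
$$

*Proof.* We may assume $\gamma^2\le\epsilon$, since otherwise the bound exceeds one. Set $N_0=0$, $\rho_0=1$ and $c_0=c_1$, and write
$$
\xi_t=Z_t/c_t,\qquad w_t=v_t/c_t^2\le\gamma^2,\qquad y_t=(c_{t-1}/c_t)N_{t-1}.
$$
Then $N_t=y_t+\xi_t$ and $|y_t|\le|N_{t-1}|$. The variables $y_t$, $w_t$ and $\rho_t=\rho_{t-1}-w_t$ are $\mathcal F_{t-1}$-measurable.

On $\{\rho_t\ge\epsilon\}$, expand $g(\cdot,\rho_t)$ to second order around $y_t$. The variables $\xi_t$ and $\sqrt{w_t}G$ have the same first two conditional moments. Their third absolute conditional moments are at most $\gamma w_t$ and $1.6\gamma w_t$. Averaging $g(y_t+\sqrt{w_t}G,\rho_t)$ over $G$ gives $g(y_t,\rho_{t-1})$. By (3) and the monotonicity of $g$,
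$$
\begin{aligned}
\mathbb E[g(N_t,\rho_t)\mid\mathcal F_{t-1}]&\le g(y_t,\rho_{t-1})+\tfrac{0.8\cdot2.6}{6}\,\gamma w_t\rho_t^{-3/2}\\
&\le g(N_{t-1},\rho_{t-1})+0.35\,\gamma w_t\rho_t^{-3/2}.
\end{aligned}
$$
The events $\{\rho_t\ge\epsilon\}$ decrease with $t$, and $g\ge0$. Iterating therefore gives
$$
\mathbb E[g(N_T,\rho_T);\ \rho_T\ge\epsilon]\le g(0,1)+0.35\,\gamma\,\mathbb E\sum_{t:\rho_t\ge\epsilon}w_t\rho_t^{-3/2}.
$$
If $\rho_t\ge\epsilon$, then $\rho_{t-1}\le\rho_t+\gamma^2\le2\rho_t$. So the sum is at most $2^{3/2}\int_\epsilon^1r^{-3/2}dr\le4\sqrt{2/\epsilon}$. Finally, $g(0,1)=2\Phi(-z)$ and $0.35\cdot4\sqrt2<2$. ∎

## Appendix B. Proofs of Theorem 1 and Corollary 1

### Step 1: Positivity of $\hat\rho$

We have $0\le m_j\le H$ and $\hat v_j\le m_{j-1}+(m_j-m_{j-1})$. Hence
$$
\frac{\hat v_j}{s_j^2}\le\frac1{1+\delta}+\frac{m_j-m_{j-1}}{H\delta}.
$$
Multiply by $n_j/T\le2/B$ and sum over $j$. Since $B=9/\delta^2$ and $\delta\le1$,
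$$
\hat\rho\ge\frac{\delta}{1+\delta}-\frac2{B\delta}\ge\frac\delta2-\frac{2\delta}9\ge\frac\delta4. \tag{4}
$$

### Step 2: Error of the Variance Estimates

Let $J$ be a deterministic set of rounds containing $k$ block ends. Let $a_t\in[0,\bar a]$ be predictable weights, with $\bar a$ constant, and put $e_t=a_t(D_t-v_t)$.

If $t$ is not a block end, then $e_t$ is $\mathcal F_{t+1}$-measurable, $\mathbb E[e_t\mid\mathcal F_{t-1}]=0$, and $\mathbb Ee_t^2\le\bar a^2H^2$. Two such terms are orthogonal when their indices differ by at least two. At a block end, $|e_t|\le\bar aH/2$. Therefore
$$
\Big\|\sum_{t\in J}a_t(D_t-v_t)\Big\|_2\le\bar aH\big(\sqrt{3|J|}+k/2\big). \tag{5}
$$

### Step 3: Part (a)

The mean is zero by (1) and the independence of $G$. Put $c_t=\sqrt T s_j$ for $t\in I_j$. This sequence is predictable and nondecreasing, and $c_t^2\ge TH\delta$. In the notation of Lemma 1,
$$
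\frac{\sqrt T(\widetilde R_T-\bar R_T)}{\hat\sigma}=N_T+\sqrt{\hat\rho}\,G,\qquad \hat\rho=1-\sum_{t=1}^T\frac{D_t}{c_t^2}.
$$
The probability in (a) thus equals $\mathbb E\,g(N_T,\hat\rho)$.

Since $|Z_t|\le2C$, Lemma 1 applies with $\gamma^2=2/(T\delta)$. Taking $\epsilon=\delta/8$ gives
$$
\mathbb E[g(N_T,\rho_T);\ \rho_T\ge\delta/8]\le2\Phi(-z)+\frac8{\delta\sqrt T}.
$$
Next, (5) with $\bar a=1/(TH\delta)$ and $k=B\le\sqrt T$ gives $\mathbb E|\hat\rho-\rho_T|\le9/(4\delta\sqrt T)$. There are two cases.

- If $\rho_T\ge\delta/8$, then (3) and (4) give $g(N_T,\hat\rho)\le g(N_T,\rho_T)+2|\hat\rho-\rho_T|/\delta$.
- If $\rho_T<\delta/8$, then (4) gives $g(N_T,\hat\rho)\le1\le8|\hat\rho-\rho_T|/\delta$.

Combining these bounds,
$$
\mathbb E\,g(N_T,\hat\rho)-2\Phi(-z)\le\frac8{\delta\sqrt T}+\frac{18}{\delta^2\sqrt T}\le\frac{26B}{9\sqrt T}\le\frac{3B}{\sqrt T}.
$$

### Step 4: Part (b)

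We have $\hat\sigma^2=H\delta+m_{B-1}\le4C^2$ and $H\delta=6C^2/\sqrt B$. Applying (5) to one block gives $\|\hat v_j-\bar v_j\|_2\le9H/(4\sqrt{n_j})$. Bound the maximum of the squares by their sum, and use $n_j\ge T/(2B)$. This yields
$$
\Big\|\max_{j\le B}|\hat v_j-\bar v_j|\Big\|_2\le\frac{9\sqrt2\,HB}{4\sqrt T}\le\frac{7C^2B}{\sqrt T}. \tag{6}
$$
Because $\bar v_j\ge0$, we also have $|m_{B-1}-\max_{j<B}\bar v_j|\le\max_j|\hat v_j-\bar v_j|$. This proves (b).

### Step 5: Part (c)

For every $t_0$,
$$
\max_j|\bar v_j-\sigma^2|\le\frac{t_0(C^2+\sigma^2)}{\min_jn_j}+\sup_{t>t_0}|v_t-\sigma^2|.
$$
So almost sure convergence of $v_t$ implies (2).

Under (2), inequality (6) shows that $\hat v_j$ and $s_j^2$ tend to $\sigma^2$ in probability, uniformly over $2\le j\le B$. The first block contributes at most $2/(B\delta)\to0$ in absolute value to $\hat\rho$. Hence $\hat\sigma\xrightarrow{\mathrm p}\sigma$ and $\hat\rho\xrightarrow{\mathrm p}0$, which give the first two limits. Condition (2) also implies $T^{-1}\sum_tv_t\xrightarrow{\mathrm p}\sigma^2$. Proposition 1 and Slutsky's lemma give the third limit. ∎

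### Proof of Corollary 1

Write $\psi(o;\pi,f)$ for the score at an observation $o$, and $P^{\mathrm b}$ for the common law of the observations. The triangle inequality for standard deviations gives
$$
(\sqrt{v_t}-\sigma_{\mathrm{AP}})^2\le\int\big(\psi(o;\pi^{\mathrm e}_t,\hat f_{t-1})-\psi(o;\pi^{\mathrm e},f^*)\big)^2dP^{\mathrm b}(o).
$$
The integrand is bounded, and for $P^{\mathrm b}$-almost every $o$ it tends to zero in the assumed mode. We apply Fubini's theorem and dominated convergence.

In the almost sure case, $v_t\to\sigma_{\mathrm{AP}}^2$ almost surely, and (2) follows. In the other case, $\eta_T=T^{-1}\sum_t\mathbb E|v_t-\sigma^2_{\mathrm{AP}}|\to0$. Since $\mathbb E\max_j|\bar v_j-\sigma^2_{\mathrm{AP}}|\le2B\eta_T$, condition (2) holds when $B\eta_T\to0$. Theorem 1(c) completes the proof. ∎

## Appendix C. Conditional Coverage after a Switch

The lower bounds adapt the conditional error principle from clinical trials (Proschan and Hunsberger, 1995; Müller and Schäfer, 2001). A procedure that spends all of its error probability under the constant policy must preserve its conditional coverage after a switch.

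Throughout, the procedure is valid and extends the Wald interval or the Wald bound. Put $z=z_{1-\alpha/2}$ or $z=z_{1-\alpha}$, respectively.

### Step 1: Local Alternatives

Fix $h\in\mathbb R^2$ and take $T$ large. In Model II, let the reward means be $h/\sqrt T$. In Model I, let $\omega(x)\in\{0,1\}$ be the mark of the cell containing $x$, and set
$$
f^*(1,x)=\frac{h_1}{\sqrt T},\qquad f^*(2,x)=\frac{h_2}{\sqrt T}\cdot\frac{\omega(x)-p}{p(1-p)}.
$$
The switching policy uses the same marks. Each realization of the marks gives a distribution and a policy in the model, so validity is preserved when we average over the marks.

Let $\mathbb P_h$ and $\mathbb P^{\mathrm c}_h$ be the resulting laws of the record and the seed under the switching and constant policies. At $h=0$ the reward distribution is $P_0$.

In Model I, the marked cells not visited by round $n$ have total measure $p+o_p(1)$. Hence, in both models, under $\mathbb P_h$,
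$$
\sqrt T\,\bar R_T\xrightarrow{\mathrm p}\theta(h):=(1-\beta)h_1+\beta h_2. \tag{7}
$$

### Step 2: Likelihood Ratios

A variable $Y\in\{\pm y\}$ with mean $\mu$ has density $1+\mu Y/y^2$ relative to a fair sign. In Model II, therefore,
$$
\frac{d\mathbb P_h}{d\mathbb P_0}=\prod_{t=1}^T\Big(1+\frac{h_1u_{1t}+h_2u_{2t}}{\sqrt T}\Big), \tag{8}
$$
with $u_{at}=\mathbf 1\{A_t=a\}Y_t/\sigma_a^2$.

In Model I, the covariates fall in distinct cells with probability at least $1-1/T$, under every $h$. On this event, (8) holds with
$$
u_{1t}=\frac{3\,\mathbf 1\{A_t=1\}Y_t}{\sigma_1^2},\qquad u_{2t}=\frac{3\,\mathbf 1\{t>n,\,A_t=2\}\,Y_t\,(\omega(X_t)-p)}{(1-p)\sigma_2^2}.
$$
To see this, note that the record reveals exactly the marks of the cells not visited by round $n$. Every other mark enters at most one likelihood factor. That factor averages to one, because $\mathbb E[\omega-p]=0$.

Under $\mathbb P_0$, conditionally on distinct cells in Model I, the vectors $u_t=(u_{1t},u_{2t})$ are independent, bounded and centered. Also $u_{1t}u_{2t}=0$. Define
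$$
\Delta_T=\frac{\sigma_1^2}{\sqrt T}\sum_{t\le n}u_{1t}=\frac1{\sqrt T}\sum_{t\le n}\psi_t(\pi^{\mathrm e}_t),\qquad W_T=\frac1{\sqrt T}\sum_{t>n}u_t,
$$
with $W_T=0$ if two covariates share a cell. Put
$$
(\iota,\sigma_*^2)=\begin{cases}(1,\ (1-p)\sigma_2^2)&\text{in Model I},\\ (0,\ \sigma_2^2)&\text{in Model II},\end{cases}
\qquad d(h)^2=(1-\tau)\Big(\frac{\iota h_1^2}{\sigma_1^2}+\frac{h_2^2}{\sigma_*^2}\Big).
$$
By the central limit theorem, $(\Delta_T,W_T)\xrightarrow{\mathrm d}(\Delta,W)$ under $\mathbb P_0$. Here $\Delta\sim\mathcal N(0,\tau\sigma_1^2)$ is independent of the centered Gaussian vector $W$, and $\mathrm{Var}(h^\top W)=d(h)^2$. A second-order expansion of the logarithm shows that (8) converges jointly to
$$
\Lambda_h=\exp\Big(\frac{h_1\Delta}{\sigma_1^2}-\frac{\tau h_1^2}{2\sigma_1^2}\Big)\exp\Big(h^\top W-\frac{d(h)^2}2\Big).
$$
Under the constant policy no mark is revealed, and (8) holds with $u_{2t}=0$. The same expansion and Proposition 2 show that $\mathbb P^{\mathrm c}_h$ is contiguous to $\mathbb P^{\mathrm c}_0$.

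Every subsequence has a further subsequence along which $(\Delta_T,W_T,\sqrt TL_T,\sqrt TU_T)$ converges in law under $\mathbb P_0$, in the space $\mathbb R^3\times[-\infty,\infty]^2$. Let $(\Delta,W,L,U)\sim Q_0$ be any such limit. By Proposition 2, the limit under $\mathbb P_h$ along the same subsequence is $dQ_h=\Lambda_h\,dQ_0$.

### Step 3: The Conditional Inequality

Put $r=\sigma_1\sqrt{1-\tau}$. The conditional coverage of the Wald procedure, given a scaled error $m$ at round $n$, is
$$
\kappa(m)=\begin{cases}\mathbb P(|m+rG|\le z\sigma_1)&\text{for an interval},\\ \Phi((z\sigma_1-m)/r)&\text{for a lower bound}.\end{cases}
$$

**Lemma 2.** For every $h$ and almost every $x$,
$$
Q_h(L\le\theta(h)\le U\mid\Delta=x)\ge\kappa(x-\tau h_1). \tag{9}
$$
Moreover, for almost every $x$, simultaneously for all $h$,
$$
Q_0(L\le\theta(h)\le U\mid\Delta=x)\ge\Phi\Big(\Phi^{-1}\big(\kappa(x-\tau h_1)\big)-d(h)\Big). \tag{10}
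$$

*Proof.* Fix a compact interval $E$. Consider the policy that switches after round $n$ if $\Delta_T\in E$ and stays constant otherwise. This policy belongs to the model. On each branch, its record and target are those of the corresponding policy. Writing $F_T$ for the coverage event, validity gives
$$
\liminf_T\big\{\mathbb P_h(F_T,\Delta_T\in E)+\mathbb P^{\mathrm c}_h(F_T,\Delta_T\notin E)\big\}\ge1-\alpha.
$$

By contiguity, the endpoints keep their Wald form under $\mathbb P^{\mathrm c}_h$. Under that law, $(\Delta_T,\sqrt T(\widehat R_T-\bar R_T))$ converges to $(\Delta,\Delta-\tau h_1+rG)$ with $\Delta\sim\mathcal N(\tau h_1,\tau\sigma_1^2)$. This is also the law of $\Delta$ under $Q_h$. So the second probability converges to
$$
1-\alpha-\mathbb E_{Q_h}[\kappa(\Delta-\tau h_1);\ \Delta\in E].
$$

By (7) and the portmanteau theorem for closed sets, the upper limit of the first probability along our subsequence is at most $Q_h(L\le\theta(h)\le U,\Delta\in E)$. Hence
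$$
Q_h(L\le\theta(h)\le U,\ \Delta\in E)\ge\mathbb E_{Q_h}[\kappa(\Delta-\tau h_1);\ \Delta\in E].
$$
This holds for every compact interval, so Lebesgue differentiation gives (9).

Given $\Delta$, the likelihood ratio of $Q_h$ to $Q_0$ is $\exp(h^\top W-d(h)^2/2)$. Proposition 3 then gives (10) for almost every $x$ and all rational $h$. The left side of (10) is upper semicontinuous in $h$, and the right side is continuous. So the inequality extends to all $h$. ∎

## Appendix D. Proofs of Theorems 2–4

### Proof of Theorem 2

Here $\theta(h)=\tau h_1+(1-\tau)h_2$. Fix $\theta\in\mathbb R$ and take $h=(\mu/\tau,(\theta-\mu)/(1-\tau))$, so that $\theta(h)=\theta$. As $\mu\to\infty$, the argument of $\Phi$ in (10) is
$$
\frac{z\sigma_1-x+\mu}{r}-d(h)=\frac\mu r\left(1-\sqrt{\frac{\iota(1-\tau)^2}{\tau^2}+\frac{\sigma_1^2}{\sigma_*^2}}\right)+O(1).
$$
The quantity under the root is $3/4$ in case (i) and $\sigma_1^2/\sigma_2^2<1$ in case (ii). The argument therefore tends to infinity, and $Q_0(L\le\theta)=1$.

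Since $\theta$ was arbitrary, $L=-\infty$ almost surely under every subsequential limit. Under $P_0$ we have $\bar R_T=0$, which proves the first claim.

If $(\check R_T,\check\sigma_T)$ had both listed properties, then $L_T=\check R_T-z_{1-\alpha}\check\sigma_T/\sqrt T$ would be valid and would extend the Wald bound. It would also satisfy $\sqrt T(\bar R_T-L_T)=O_p(1)$, contradicting the first claim. ∎

### Proof of Theorem 3(a)

We average over translations, as in the Hunt–Stein argument. Put
$$
q=\sigma_2\sqrt{1-\tau},\qquad \Delta'=\sigma_2^2W_2,\qquad \mu_1=\tau h_1,\qquad \mu_2=(1-\tau)h_2,
$$
where $W_2$ is the second coordinate of $W$. Under $Q_h$, the variables $\Delta\sim\mathcal N(\mu_1,\tau\sigma_1^2)$ and $\Delta'\sim\mathcal N(\mu_2,q^2)$ are independent, and $\theta(h)=\mu_1+\mu_2$. The density $\Lambda_h$ is a function of $(\Delta,\Delta')$. Hence
$$
k(x,x',\theta)=Q_h(L\le\theta\le U\mid\Delta=x,\Delta'=x')
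$$
has a jointly measurable version that does not depend on $h$.

Substitute $\mu_1=x-m$ in (9). By Fubini's theorem, for almost every $(x,\mu_2,m)$,
$$
\mathbb E\,k(x,\ \mu_2+qG,\ x+\mu_2-m)\ge\kappa(m). \tag{11}
$$
For $M>0$, define
$$
k_M(y)=\frac1{4M^2}\iint_{[-M,M]^2}k(x,x',x+x'-y)\,dx\,dx'\in[0,1],\qquad b_M=\int k_M(y)\,dy.
$$
Average (11) over $(x,\mu_2)\in[-M,M]^2$. Shifting the second coordinate by $qG$ changes such an average by at most $q|G|/(2M)$. Therefore
$$
\mathbb E\,k_M(m+qG)\ge\kappa(m)-q/M. \tag{12}
$$
Both sides are continuous in $m$, so (12) holds for every $m$. We use it in two ways.

First, the left side is nonnegative and integrates over $m$ to $b_M$. Fatou's lemma gives
$$
\liminf_{M\to\infty}b_M\ge\int\kappa(m)\,dm=2z\sigma_1.
$$

Second, take $m=0$. Among functions with values in $[0,1]$ and integral $b_M$, the indicator of $[-b_M/2,b_M/2]$ has the largest mean under $\mathcal N(0,q^2)$. Thus
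$$
2\Phi\big(b_M/(2q)\big)-1\ge2\Phi(z\sigma_1/r)-1-q/M,
$$
and so $\liminf_Mb_M\ge2z\sigma_1q/r=2z\sigma_2$.

Let $\ell$ be the length of $[L,U]\cap\mathbb R$. By Fubini's theorem, $b_M$ is the average of $\mathbb E[\ell\mid\Delta=x,\Delta'=x']$ over $[-M,M]^2$. Now integrate $\mathbb E_{Q_h}\ell$ over $(\mu_1,\mu_2)\in[-M-\sqrt M,M+\sqrt M]^2$. Over this set of means, the density of $(\Delta,\Delta')$ at any point of $[-M,M]^2$ integrates to $1-o(1)$, uniformly in the point. Hence
$$
4(M+\sqrt M)^2\sup_h\mathbb E_{Q_h}\ell\ge(1-o(1))\,4M^2b_M.
$$
It follows that $\sup_h\mathbb E_{Q_h}\ell\ge2z\max(\sigma_1,\sigma_2)$. Length is nonnegative and lower semicontinuous in the endpoints, so $\mathbb E_{Q_h}\ell\le\limsup_T\sqrt T\,\mathbb E_h\ell_T$. ∎

### Proof of Theorem 3(b)

Choose $w'$ with $w<w'<z\max(\sigma_1,\lambda\sigma_*)$, and let $e=\sqrt{1-\tau}\to0$. For each $x$ we choose two points $h^\pm$.

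If $w'<z\lambda\sigma_*$, take $h^\pm=(x/\tau,\pm w'/\beta)$. Then $x-\tau h_1^\pm=0$, and
$$
\Phi^{-1}(\kappa(0))=\Phi^{-1}\big(1-2\Phi(-z/e)\big)=\frac{z+o(1)}e,\qquad d(h^\pm)\le\frac{e|x|}{\tau\sigma_1}+\frac{w'}{\lambda\sigma_*e}.
$$

Otherwise $w'<z\sigma_1$, and we take $h^\pm=((x\pm w')/\tau,0)$. Then $\kappa(x-\tau h_1^\pm)=\kappa(\mp w')\to1$ and $d(h^\pm)\to0$.

In both cases, the right side of (10) tends to one, uniformly for bounded $x$. Also $\theta(h^+)-\theta(h^-)\ge2w'$, using $1-\beta\ge\tau$ in the second case. Apply a union bound to the two points, and integrate over $\Delta\sim\mathcal N(0,\tau\sigma_1^2)$. This gives $Q_0(\ell\ge2w')\ge1-\varepsilon(\tau)$, where $\varepsilon(\tau)\to0$ depends on neither the procedure nor the subsequence. The set $\{\ell>2w\}$ is open, so the portmanteau theorem proves the claim. ∎

### Proof of Theorem 4

**Part (a).** In Model II, $\sqrt T\widehat R_T$ converges jointly with the other variables to $\Delta+\Delta'$. If such a constant $b$ existed, then $L\le0\le U$ would imply $|\Delta+\Delta'|\le b$, $Q_0$-almost surely. Here we represent an empty interval by $L_T=\infty$ and $U_T=-\infty$. Inequality (9) at $h=0$ would then give
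$$
\mathbb P(|x+qG|\le b)\ge\mathbb P(|x+rG|\le z\sigma_1)\qquad\text{for almost every }x.
$$
As $x\to\infty$, the logarithms of the two sides are asymptotic to $-x^2/(2q^2)$ and $-x^2/(2r^2)$. Since $q<r$, this is a contradiction.

**Part (b).** Suppose that such a procedure exists. Put $\tau_j=1-2^{-j}$. The switching policy $(\tau_j,1/2)$ departs from action 1 only in the rounds of $(\tau_jT,\tau_{j+1}T]$, and these sets are disjoint for different $j$. Since $\lambda\sigma_*=3\sigma_1/\sqrt2>2\sigma_1$, Theorem 3(b) applies with $w=2z\sigma_1$. Choose $j_0\ge1$ such that $\varepsilon(\tau_j)\le1/4$ for all $j>j_0$.

Theorem 3(b) remains true, with the same $\varepsilon$, if both the constant and switching policies are overwritten in a fixed number of initial rounds by one rule that uses past covariates and an independent seed. Indeed, this change leaves (8) intact and moves $\widehat R_T$ and $\bar R_T$ by $O(1/T)$. The modified constant policy converges, so by hypothesis the procedure has Wald endpoints for it.

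We now build one infinite policy. Set $T_0=0$, and suppose that the policy has been defined through round $T_{k-1}$. Choose $T_k>2T_{k-1}$ so large that
$$
\mathbb P\big(\sqrt{T_k}\,\ell_{T_k}>4z\sigma_1\big)\ge\tfrac12 \tag{13}
$$
holds for each $j\in\{j_0+1,\dots,j_0+k\}$ when we continue with the switching policy $(\tau_j,1/2)$ for horizon $T_k$. Draw one of these $k$ indices uniformly, and use it with fresh marks through round $T_k$.

In any round of $(T_{k-1},T_k]$, this policy differs from the constant one with probability at most $1/k$. It therefore converges pointwise in probability to the constant policy. But (13) holds for every $k$, whereas Wald endpoints would give $\sqrt T\,\ell_T\xrightarrow{\mathrm p}2z\sigma_1$. This is a contradiction. ∎
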